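# Kernel inversion and drift estimation for rough processes: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ solve a stochastic Volterra equation whose kernel has a singularity of order $u^{\alpha-1}$, with $1/2<\alpha<1$. Gloter and Yoshida proved that the semimartingale driving $X$ can be recovered from a sample of mesh $h$ with an error of order $h^{1/2}$, and derived the asymptotic law of a drift estimator under small noise. We give short proofs of these results. One inequality, for the sampling error integrated against an arbitrary measure, yields both the reconstruction bound and the regularity of $X$. One expansion then yields both consistency and asymptotic normality, under weaker smoothness assumptions.

## 1 Introduction

Stochastic Volterra equations with a singular kernel describe processes that have memory and are rougher than Brownian motion. Interest in them has grown with rough volatility modelling [6]. This paper concerns the equation

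$$X^\varepsilon_t=x_0+\int_0^tK(t-u)\,dZ^\varepsilon_u,\qquad Z^\varepsilon_t=\varepsilon\int_0^ta(X^\varepsilon_u)\,dB_u+\int_0^tb(X^\varepsilon_u,\theta^\star)\,du,\tag{1}$$

where $K(u)$ is of order $u^{\alpha-1}$ near zero and $\theta^\star$ is unknown.

For diffusions, the estimation of $\theta^\star$ as $\varepsilon\to0$ is classical [10, 15]. In the Volterra case, convolution with the resolvent $L$ of $K$ turns the path of $X^\varepsilon$ into that of the semimartingale $Z^\varepsilon$ [1]. This makes likelihood methods available; see [2] for the ergodic Ornstein–Uhlenbeck model. Gloter and Yoshida first studied a trajectory fitting estimator for (1) in [7]. In [8] they applied $L$ to a discrete sample and proved that the reconstruction error is of order $\varepsilon h^{1/2}+h^\alpha$. From this they obtained a consistent and asymptotically efficient quasi-likelihood estimator.

We reprove the reconstruction theorem and both statistical theorems of [8], and we keep their numbers 3.1, 4.1 and 4.2. To our knowledge, the proofs in [8] are the only earlier ones.

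The central step in [8] is a pointwise bound on the convolution of $L$ with the discretized kernel. It involves two interacting singularities and three regions of integration, each with subcases, and the bound must then be integrated in $\mathbf L^1$ and in $\mathbf L^2$. Our proof needs no pointwise bound on this convolution. We show that the stochastic errors from different cells of the grid add up in $\ell^2$, whatever weight is put on them (Proposition 3.3). The resolvent enters the estimate only through its mass on each cell.

The statistical proofs also become shorter. Proposition 3.3 for a Dirac mass replaces the conditional moment estimates of [8]. We do not need the bounded variation of $X^0$, which [8] takes from the regularity theory of [11]. Nor do we study the Hessian of the contrast, so the assumption on third derivatives of the drift disappears.

Several ingredients come from earlier work. The representation of the error by the stochastic Fubini theorem, and the use of summation by parts, are from [8]. Treating kernel increments separately near and far from the diagonal is routine in numerical analysis (e.g. [5]). Norms computed cell by cell are Wiener's amalgam norms [4], and our summation over lags is Young's inequality for sequences. Its probabilistic counterpart is the projection method for dependent sums [9]. For unweighted Riemann sums of fractional processes, the resulting gain of $h^{1/2}$ is known (see [12, Section 3]).

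Section 2 fixes the model and the standard tools. Section 3 proves the reconstruction theorem, and Section 4 treats the estimator. The Appendix proves a routine stability estimate and settles a point about the constant in Theorem 3.1.

## 2 Model

Let $B$ be an $r$-dimensional Brownian motion on a filtered probability space with the usual conditions. Fix $T>0$, $x_0\in\mathbb R^d$, and a compact convex set $\Theta\subset\mathbb R^{d_\Theta}$ with nonempty interior. We consider (1) on $[0,T]$, with $\theta^\star\in\Theta$ and $\varepsilon\in[0,1]$. We write $\|\cdot\|_p$ for the norm of $\mathbf L^p(\Omega)$ and $m^*$ for the transpose of a matrix $m$.

The kernel $K$ vanishes on $(-\infty,0]$ and is $\mathcal C^1$ on $(0,\infty)$. For some $\alpha\in(1/2,1)$ and $c>0$, it satisfies

$$|K(u)|\le cu^{\alpha-1},\qquad |K'(u)|\le cu^{\alpha-2},\qquad 0<u\le T.\tag{2}$$

**A1.** The maps $a:\mathbb R^d\to\mathbb R^{d\times r}$ and $b:\mathbb R^d\times\Theta\to\mathbb R^d$ are continuous. They are globally Lipschitz in $x$, uniformly in $\theta$.

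Under A1, equation (1) has a unique progressively measurable solution, and $\sup_{t\le T}\|X^\varepsilon_t\|_p<\infty$ for every $p$ [16]. The solution $X^0$ is deterministic and bounded.

We use two standard facts about a process $dZ_u=\sigma_u\,dB_u+\gamma_u\,du$ whose coefficients are progressively measurable and bounded in $\mathbf L^p(\Omega)$, with $p\ge2$. First, for deterministic $g\in\mathbf L^2(0,T)$, the Burkholder–Davis–Gundy and Minkowski inequalities give

$$\Big\|\int_0^Tg\,dZ\Big\|_p\le C\,\|g\|_{\mathbf L^2}\sup_u\|\sigma_u\|_p+\|g\|_{\mathbf L^1}\sup_u\|\gamma_u\|_p,\tag{3}$$

where $C$ depends only on $p$ and the dimensions.

Second, let $\mu$ be a finite signed measure on $(0,T]$, and let $G$ be a Borel function with $\sup_s\|G(s,\cdot)\|_{\mathbf L^2(0,T)}<\infty$. The stochastic Fubini theorem [13, Theorem IV.65] states that, for a jointly measurable version of the inner integral on the left,

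$$\int\Big(\int_0^TG(s,u)\,dZ_u\Big)\mu(ds)=\int_0^T\Big(\int G(s,u)\,\mu(ds)\Big)dZ_u\quad\text{a.s.}\tag{4}$$

## 3 Approximate inversion of the kernel

### 3.1 Main result

The parameters $\varepsilon$ and $\theta^\star$ play no role in this section, so we absorb them into the coefficients:

$$X_t=x_0+\int_0^tK(t-u)\,dZ_u,\qquad Z_t=\int_0^ta(X_u)\,dB_u+\int_0^tb(X_u)\,du.$$

Under A1, the quantities $\mathsf a_p=\sup_{u\le T}\|a(X_u)\|_p$ and $\mathsf b_p=\sup_{u\le T}\|b(X_u)\|_p$ are finite.

**A2.** There is a locally integrable function $L$ such that $\int_0^tL(t-s)K(s)\,ds=1$ for all $t>0$, and $|L(u)|\le cu^{-\alpha}$ on $(0,T]$.

For $h\in(0,1)$, divide $(0,T]$ into the cells $I_j=(jh,(j+1)h]\cap(0,T]$, $j\ge0$, and put $\varphi_h(s)=jh$ for $s\in I_j$. The reconstruction of $Z$ is

$$Z^{(h)}_t=\int_0^tL(t-s)\,(X_{\varphi_h(s)}-x_0)\,ds.\tag{5}$$

This is the process considered in [8], since $\varphi_h(s)=h\lfloor s/h\rfloor$ off the grid.

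**Theorem 3.1.** *Assume A1 and A2. For every $p\ge1$ there is a constant $c(p)$ such that, for all $h\in(0,1)$ and $t\in[0,T]$,*

$$\|Z^{(h)}_t-Z_t\|_p\le c(p)\,\big(\mathsf a_p\,h^{1/2}+\mathsf b_p\,h^\alpha\big).\tag{6}$$

*Hence $\sup_{t\le T}\|Z^{(h)}_t-Z_t\|_p\le c(p)(\mathsf a_p+\mathsf b_p)h^{1/2}$. For $p\ge2$, the constant $c(p)$ does not depend on $a$, $b$ or $x_0$.*

**Remark 3.2.** A comment after Theorem 3.1 in [8] says that $c(p)$ is independent of the coefficients, and the proof there treats $p\ge2$. That restriction on $p$ is necessary for the independence (Proposition 5.2). For $p<2$, a constant independent of the coefficients is obtained by putting $\mathsf a_2,\mathsf b_2$ on the right of (6).

### 3.2 Sampling error against a measure

In the rest of Section 3, $C$ depends only on $p,\alpha,c,T$ and the dimensions.

**Proposition 3.3.** *Assume A1 and let $p\ge2$. Let $\mu$ be a finite signed measure on $(0,T]$, and set $w_j=|\mu|(I_j)$. Then*

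$$\Big\|\int(X_{\varphi_h(s)}-X_s)\,\mu(ds)\Big\|_p\le C\Big(\mathsf a_p\,h^{\alpha-1/2}\,\|w\|_{\ell^2}+\mathsf b_p\,h^{\alpha}\,\|w\|_{\ell^1}\Big).$$

*Proof.* By (4), the integral equals $\int_0^T\xi\,dZ$, where

$$\xi(u)=\int D(s,u)\,\mu(ds),\qquad D(s,u)=K(\varphi_h(s)-u)-K(s-u).$$

Let $q\in\{1,2\}$. For $i,m\ge0$ and $s\in I_{i+m}$, we claim that

$$\|D(s,\cdot)\|_{\mathbf L^q(I_i)}\le Ch^{\alpha-1+1/q}\,(1+m)^{\alpha-2}.\tag{7}$$

If $m\le1$, both arguments of $K$ are less than $2h$. By (2), the norm is then at most $2c\,(\int_0^{2h}v^{q(\alpha-1)}dv)^{1/q}=Ch^{\alpha-1+1/q}$. If $m\ge2$, both arguments are at least $(m-1)h$ and they differ by at most $h$. Then (2) gives $|D(s,\cdot)|\le ch\,((m-1)h)^{\alpha-2}$ on $I_i$, an interval of length at most $h$. This proves (7).

Since $D(s,u)=0$ for $s\le u$, Minkowski's inequality and (7) yield

$$\|\xi\|_{\mathbf L^q(I_i)}\le Ch^{\alpha-1+1/q}\sum_{m\ge0}(1+m)^{\alpha-2}\,w_{i+m}.$$

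Take the $\ell^q$ norm in $i$. Each shifted sequence $(w_{i+m})_{i\ge0}$ has norm at most $\|w\|_{\ell^q}$, and $\sum_m(1+m)^{\alpha-2}$ converges because $\alpha<1$. Therefore

$$\|\xi\|_{\mathbf L^q(0,T)}\le Ch^{\alpha-1+1/q}\,\|w\|_{\ell^q},\qquad q=1,2,$$

and (3) concludes the proof. ∎

### 3.3 Proof of Theorem 3.1

Take $\mu(ds)=L(t-s)\mathbf 1_{s<t}\,ds$. By (4) and A2,

$$\int(X_s-x_0)\,\mu(ds)=\int_0^t\Big(\int_u^tL(t-s)K(s-u)\,ds\Big)dZ_u=Z_t.$$

Hence $Z^{(h)}_t-Z_t=\int(X_{\varphi_h(s)}-X_s)\,\mu(ds)$.

We have $\|w\|_{\ell^1}\le\int_0^T|L|\le C$. To bound $\|w\|_{\ell^2}$, use the total mass for the part of $\mu$ where $t-s\le h$, and the Cauchy–Schwarz inequality on each cell for the rest. Since $1/2<\alpha<1$,

$$\|w\|_{\ell^2}\le c\int_0^hv^{-\alpha}\,dv+c\Big(h\int_h^\infty v^{-2\alpha}\,dv\Big)^{1/2}=Ch^{1-\alpha}.$$

As $h^{\alpha-1/2}h^{1-\alpha}=h^{1/2}$, Proposition 3.3 gives (6) for $p\ge2$.

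For $p<2$, note that $\mathsf a_2$ is finite and vanishes if $\mathsf a_p$ does, and likewise for $\mathsf b_2$. So $\mathsf a_2\le\kappa\,\mathsf a_p$ and $\mathsf b_2\le\kappa\,\mathsf b_p$ for some $\kappa$ independent of $h$ and $t$, and (6) follows from the case $p=2$. ∎

## 4 Statistical application

We return to (1), observed with a mesh $h=h_\varepsilon$, and let $\varepsilon\to0$. Let $Z^{\varepsilon,(h)}$ be the reconstruction (5) computed from $X^\varepsilon$. For a positive integer $k=k_\varepsilon$, put

$$\Delta=kh,\qquad N=\lfloor T/\Delta\rfloor,\qquad Y_j=X^\varepsilon_{j\Delta}.$$

The estimator $\widehat\theta_\varepsilon$ of [8] is a measurable minimizer over $\Theta$ of

$$\mathbb C(\theta)=\sum_{j=0}^{N-1}\Xi_j(\theta)^*H(Y_j)\,\Xi_j(\theta),\qquad \Xi_j(\theta)=Z^{\varepsilon,(h)}_{(j+1)\Delta}-Z^{\varepsilon,(h)}_{j\Delta}-\Delta\,b(Y_j,\theta).$$

**A3.** The weight $H$ is a globally Lipschitz map from $\mathbb R^d$ to the symmetric $d\times d$ matrices, and $H\ge c_0\,\mathrm{Id}$ for some $c_0>0$.

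**A4.** If $\theta\ne\theta^\star$, then $\int_0^T|b(X^0_s,\theta)-b(X^0_s,\theta^\star)|^2ds>0$.

Let $\mathcal L$ be the class of matrix-valued functions $f$ on $\mathbb R^d\times\Theta$ such that, for some $C$,

$$|f(x,\theta)-f(x',\theta')|\le C(1+|x|+|x'|)^C\,\big(|x-x'|+|\theta-\theta'|\big).$$

These functions have polynomial growth in $x$, uniformly in $\theta$. The class is closed under sums and products, and it contains $a$ and $H$.

### 4.1 Statistical results

**A5.** As $\varepsilon\to0$, we have $k\to\infty$, $kh\to0$, $h^{\alpha-1}=o(k)$ and $\varepsilon h^{-1/2}=o(k)$.

**Theorem 4.1.** *Assume A1–A5 and $b\in\mathcal L$. Then $\widehat\theta_\varepsilon\to\theta^\star$ in probability.*

For the limit law, $\theta^\star$ is an interior point of $\Theta$, as is implicit in [8]. We write $\partial_\theta b\in\mathcal L$ when this derivative exists for interior $\theta$ and extends to an element of $\mathcal L$. Put

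$$J=(\partial_\theta b)^*H,\qquad I=\int_0^T(J\,\partial_\theta b)(X^0_s,\theta^\star)\,ds,\qquad \mathcal G=\int_0^TJ(X^0_s,\theta^\star)\,a(X^0_s)\,dB_s.$$

**A6.** A5 holds and $kh=o(\varepsilon^{1/\alpha})$. (This forces $h=o(\varepsilon^{1/\alpha^2})$.)

**A7.** $\det I\neq0$.

**Theorem 4.2.** *Assume A1–A4, A6 and A7. Suppose that $\theta^\star$ is interior and that $b,\partial_\theta b\in\mathcal L$. Then*

$$\varepsilon^{-1}(\widehat\theta_\varepsilon-\theta^\star)\longrightarrow I^{-1}\mathcal G\quad\text{in probability.}$$

**Remark 4.3.** These statements contain those of [8]. For consistency, [8] assumes that $\partial_\theta b$ is continuous with polynomial growth. Together with A1 and the convexity of $\Theta$, this gives $b\in\mathcal L$. For the limit law, [8] assumes the same of all derivatives in $(x,\theta)$ of order at most two, which gives $\partial_\theta b\in\mathcal L$. It also assumes three derivatives in $\theta$ and $H\in\mathcal C^1$, neither of which is used here.

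When $H=(aa^*)^{-1}$ satisfies A3, the Gaussian vector $\mathcal G$ has covariance $I$. The limit law is then $\mathcal N(0,I^{-1})$, where $I$ is the Fisher information for continuous observation.

### 4.2 Proofs of the statistical results

Constants may now depend on $p$, on the model and on the functions of $\mathcal L$ involved, but not on $\varepsilon$, $h$ or $k$. Set

$$R=Z^{\varepsilon,(h)}-Z^\varepsilon,\qquad \bar X_s=X^\varepsilon_{\varphi_\Delta(s)},\qquad \rho=\varepsilon h^{1/2}+h^\alpha,\qquad \delta=\varepsilon\Delta^{\alpha-1/2}+\Delta^\alpha.$$

Assumption A5 gives $\Delta\to0$, $\delta\to0$ and $\rho=o(\Delta)$. Assumption A6 gives $\delta=o(\varepsilon)$. We take $\varepsilon$ small enough that $\rho\le\Delta<\min(1,T)$. Then $\rho\le\Delta\le\delta$ and $\varepsilon\Delta^{1/2}\le\delta$.

For every $p\ge1$, uniformly in $s\in(0,T]$,

$$\|X^\varepsilon_s\|_p\le C,\qquad \|X^\varepsilon_s-X^0_s\|_p\le C\varepsilon,\qquad \|X^\varepsilon_s-\bar X_s\|_p\le C\delta,\qquad \|R_s\|_p\le C\rho.\tag{8}$$

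It suffices to check this for $p\ge2$. The first two bounds are Lemma 5.1. They show that the coefficients $\varepsilon a$ and $b(\cdot,\theta^\star)$ satisfy $\mathsf a_p\le C\varepsilon$ and $\mathsf b_p\le C$. The third bound is then Proposition 3.3 with mesh $\Delta$ and $\mu$ the Dirac mass at $s$, and the fourth is Theorem 3.1. Since cells contain their right endpoints, the third bound includes $\|Y_j-Y_{j-1}\|_p\le C\delta$.

Let $f\in\mathcal L$, and let $U,V$ be values of $X^\varepsilon$ or $X^0$ at deterministic times. By Hölder's inequality and (8),

$$\big\|\sup_\theta|f(U,\theta)|\big\|_p\le C,\qquad \big\|\sup_\theta|f(U,\theta)-f(V,\theta)|\big\|_p\le C\|U-V\|_{2p}.\tag{9}$$

#### 4.2.1 A uniform expansion

For $f\in\mathcal L$, define

$$P_f(\theta)=\Delta\sum_{j=0}^{N-1}f(Y_j,\theta)=\int_0^{N\Delta}f(\bar X_s,\theta)\,ds.$$

From (8), (9) and $T-N\Delta\le\delta$, we get

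$$\mathbb E\sup_\theta\Big|P_f(\theta)-\int_0^Tf(X^0_s,\theta)\,ds\Big|\le C(\varepsilon+\delta).\tag{10}$$

If $f$ has $d$ columns, define also

$$S_f(\theta)=\sum_{j=0}^{N-1}f(Y_j,\theta)\,\Xi_j(\theta^\star),\qquad \mathcal G_f=\int_0^Tf(X^0_s,\theta^\star)\,a(X^0_s)\,dB_s.$$

**Lemma 4.4.** *Assume A1, A2 and A5. There are random variables $\Lambda_\varepsilon\ge0$ with $\mathbb E\Lambda_\varepsilon\le C$ such that, almost surely, for all $\theta\in\Theta$,*

$$|S_f(\theta)-\varepsilon\,\mathcal G_f|\le\Lambda_\varepsilon\,\big(\delta+\varepsilon^2+\varepsilon|\theta-\theta^\star|^{1/2}\big).$$

*Proof.* Substituting $Z^{\varepsilon,(h)}=Z^\varepsilon+R$ gives $S_f=\varepsilon M+E_1+E_2$, where

$$\begin{aligned}
M(\theta)&=\int_0^{N\Delta}f(\bar X_s,\theta)\,a(X^\varepsilon_s)\,dB_s,\\
E_1(\theta)&=\int_0^{N\Delta}f(\bar X_s,\theta)\,\big[b(X^\varepsilon_s,\theta^\star)-b(\bar X_s,\theta^\star)\big]\,ds,\\
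E_2(\theta)&=\sum_{j=0}^{N-1}f(Y_j,\theta)\,(R_{(j+1)\Delta}-R_{j\Delta}).
\end{aligned}$$

Since $R_0=0$, summation by parts gives

$$E_2(\theta)=f(Y_N,\theta)R_{N\Delta}-\sum_{j=1}^N\big[f(Y_j,\theta)-f(Y_{j-1},\theta)\big]R_{j\Delta}.$$

By (8), (9) and the Cauchy–Schwarz inequality, and because $\rho\le\delta$ and $N\rho\le T$,

$$\mathbb E\sup_\theta|E_1(\theta)|\le C\delta,\qquad \mathbb E\sup_\theta|E_2(\theta)|\le C(\rho+N\delta\rho)\le C\delta.\tag{11}$$

By (8) and (9), the integrands of $M(\theta^\star)$ and $\mathcal G_f$ differ by at most $C(\varepsilon+\delta)$ in $\mathbf L^2(\Omega)$ for $0<s\le N\Delta$. The remaining interval has length less than $\Delta$. Itô's isometry therefore gives

$$\varepsilon\,\|M(\theta^\star)-\mathcal G_f\|_2\le C\varepsilon(\varepsilon+\delta+\Delta^{1/2})\le C(\varepsilon^2+\delta).\tag{12}$$

Finally, $M(\theta)=\sum_jf(Y_j,\theta)\int_{j\Delta}^{(j+1)\Delta}a(X^\varepsilon_s)\,dB_s$ is continuous in $\theta$, and (3) gives $\|M(\theta)-M(\theta')\|_p\le C|\theta-\theta'|$ for every $p\ge2$. Kolmogorov's criterion [14, Theorem I.2.1] states that a continuous field on a cube of $\mathbb R^{d_\Theta}$ satisfying this bound for some $p>2d_\Theta$ has a $\frac12$-Hölder constant whose expectation is bounded in terms of $C$, $p$ and the cube. Apply it on a cube containing $\Theta$, to $M$ composed with the $1$-Lipschitz projection onto $\Theta$. We obtain

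$$\mathbb E\sup_{\theta\ne\theta^\star}\frac{|M(\theta)-M(\theta^\star)|}{|\theta-\theta^\star|^{1/2}}\le C.\tag{13}$$

The lemma follows from (11)–(13). ∎

#### 4.2.2 Proof of Theorem 4.1

Let $\beta(x,\theta)=b(x,\theta)-b(x,\theta^\star)$. Then $\beta\in\mathcal L$, and

$$\Xi_j(\theta)=\Xi_j(\theta^\star)-\Delta\,\beta(Y_j,\theta).\tag{14}$$

Expanding the quadratic form, we find

$$\Delta^{-1}\big(\mathbb C(\theta)-\mathbb C(\theta^\star)\big)=P_{\beta^*H\beta}(\theta)-2S_{\beta^*H}(\theta).$$

By (10) and Lemma 4.4, this converges in probability, uniformly on $\Theta$, to

$$\Gamma(\theta)=\int_0^T(\beta^*H\beta)(X^0_s,\theta)\,ds\ge0.$$

Since $\mathbb C(\widehat\theta_\varepsilon)\le\mathbb C(\theta^\star)$, it follows that $\Gamma(\widehat\theta_\varepsilon)\to0$ in probability. The function $\Gamma$ is continuous on the compact set $\Theta$, and by A3 and A4 it vanishes only at $\theta^\star$. Hence $\widehat\theta_\varepsilon\to\theta^\star$ in probability. ∎

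#### 4.2.3 Proof of Theorem 4.2

Write $\beta(x,\theta)=Q(x,\theta)(\theta-\theta^\star)$, where

$$Q(x,\theta)=\int_0^1\partial_\theta b\big(x,\theta^\star+v(\theta-\theta^\star)\big)\,dv.$$

Both $Q$ and $J$ belong to $\mathcal L$. By Theorem 4.1, $\widehat\theta_\varepsilon$ is interior with probability tending to one. On that event, the gradient $-2\Delta\sum_jJ(Y_j,\theta)\Xi_j(\theta)$ of $\mathbb C$ vanishes at $\widehat\theta_\varepsilon$. By (14), this means that

$$P_{JQ}(\widehat\theta_\varepsilon)\;\varepsilon^{-1}(\widehat\theta_\varepsilon-\theta^\star)=\varepsilon^{-1}S_J(\widehat\theta_\varepsilon).$$

By (10) and consistency, the matrix on the left converges in probability to $\int_0^T(JQ)(X^0_s,\theta^\star)\,ds=I$, which is invertible. By Lemma 4.4, consistency and $\delta=o(\varepsilon)$, the right side converges in probability to $\mathcal G_J=\mathcal G$. The theorem follows. ∎

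## 5 Appendix

The following estimate is known [7]. For completeness we prove it, using Bielecki's exponential weight [3].

**Lemma 5.1.** *Assume A1 and let $p\ge2$. Uniformly in $t\in[0,T]$ and $\varepsilon\in[0,1]$, we have $\|X^\varepsilon_t-X^0_t\|_p\le C\varepsilon$ and $\|X^\varepsilon_t\|_p\le C$.*

*Proof.* For $\lambda>0$, let $g_\lambda(v)=e^{-\lambda v}K(v)$ and $V=\sup_{t\le T}e^{-\lambda t}\|X^\varepsilon_t-X^0_t\|_p<\infty$. By (1),

$$e^{-\lambda t}(X^\varepsilon_t-X^0_t)=\int_0^tg_\lambda(t-u)\,(\sigma_u\,dB_u+\gamma_u\,du),$$

where $\sigma_u=\varepsilon e^{-\lambda u}a(X^\varepsilon_u)$ and $\gamma_u=e^{-\lambda u}[b(X^\varepsilon_u,\theta^\star)-b(X^0_u,\theta^\star)]$.

Since $X^0$ is bounded, A1 gives $\|\sigma_u\|_p+\|\gamma_u\|_p\le C(\varepsilon+V)$. Hence (3) yields

$$V\le C\,\|g_\lambda\|_{\mathbf L^2(0,T)}\,(\varepsilon+V),$$

with $C$ independent of $\lambda$ and $\varepsilon$. By dominated convergence, we can fix $\lambda$ so that $C\|g_\lambda\|_{\mathbf L^2(0,T)}\le1/2$. Then $V\le\varepsilon$, and both claims follow. ∎

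The last result justifies Remark 3.2. It is not used in the proofs of the theorems.

**Proposition 5.2.** *Let $1\le p<2$, $d=r=2$ and $K(u)=u^{\alpha-1}$ for $u>0$. Then (6) does not hold with a constant independent of $a$ and $b$.*

*Proof.* Suppose that it does. Fix $t=h<\min(1,T)$, so that $Z^{(h)}_t=0$. Let $F$ be Lipschitz, $1$-periodic and zero on $[-1/4,1/4]$. Take

$$x_0=0,\qquad b=0,\qquad a(x)=\mathrm{diag}\big(1,\lambda F(nx_1)\big).$$

The first coordinate $W$ of $X$ is a centred Gaussian process. It is independent of $B^2$ and does not depend on $\lambda$, $n$ or $F$. Apply (6) to the second coordinate, divide by $\lambda$ and let $\lambda\to\infty$. Conditionally on $W$ the stochastic integral is Gaussian, so we get

$$\Big\|\Big(\frac1h\int_0^hF(nW_u)^2\,du\Big)^{1/2}\Big\|_p\le C\sup_{u\le T}\|F(nW_u)\|_p,$$

with $C$ independent of $n$ and $F$.

For $0<u<v$, the pair $(W_u,W_v)$ has a density. By the Riemann–Lebesgue lemma for periodic functions and dominated convergence, the average $h^{-1}\int_0^hF(nW_u)^2du$ has mean tending to $\int_0^1F^2$ and variance tending to zero as $n\to\infty$. So the left side tends to $\|F\|_{\mathbf L^2(0,1)}$.

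Every centred Gaussian density $g$ satisfies $\sum_{m\in\mathbb Z}g(x+m)\le4$ for $x\in[1/4,3/4]$. Indeed, each term is at most the mean of $g$ over the adjacent interval of length $1/4$ on the side of the origin, and these intervals are disjoint. Hence $\mathbb E|F(nW_u)|^p\le4\int_0^1|F|^p$ for all $u$ and $n$.

It follows that $\|F\|_{\mathbf L^2(0,1)}\le4C\|F\|_{\mathbf L^p(0,1)}$ for all such $F$. Since $p<2$, this fails for a sufficiently narrow bump at $1/2$. ∎
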